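\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\He}{\mathrm{He}}
\allowdisplaybreaks

\title{Fisher Consistency of Entropy-Penalized Factorial $K$-means Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factorial $k$-means (FKM) clustering is meant to find the subspace that carries a cluster structure when the remaining variables are noise. Its estimator is known to converge to the population optimizers. We show that these can give the wrong subspace, however well the clusters are separated, and we find the entropy penalty that removes the defect. Multiply the FKM loss of the sphered data by $e^{2\beta H}$, where $H$ is the entropy of the cluster proportions. If $\beta\ge1$, every \emph{local} minimizer of the population criterion ignores Gaussian noise variables exactly, whatever the distribution of the other variables. For each $\beta<1$ this fails, even for global minimizers. Gaussian noise is also ignored by every local maximizer of the Gaussian classification likelihood and of the Gaussian mixture likelihood, with unknown covariance matrices. For $\beta>1$, a global minimizer with tight clusters of non-negligible size uses at most $k-1$ independent blocks of variables, with no assumption on the blocks beyond finite variance. Strong consistency for the true subspace follows, with up to $o(n)$ Gaussian noise variables.
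\end{abstract}

\noindent\textbf{Keywords:} subspace clustering, $k$-means, masking variables, classification likelihood, local optima.

\section{Introduction}\label{sec:1}

In many data sets only a few linear combinations of the variables are related to the clusters. The other combinations are noise, and they can mask the structure. Running $k$-means on the leading principal components is no remedy, since noise may have a large variance. For this reason De Soete and Carroll (1994) and Vichi and Kiers (2001) proposed to choose the subspace and the partition together. Their methods, reduced $k$-means (RKM) and factorial $k$-means (FKM) clustering, minimize
$$
\frac1n\sum_{i=1}^n\min_{1\le j\le k}\|x_i-Af_j\|^2
\qquad\text{and}\qquad
\frac1n\sum_{i=1}^n\min_{1\le j\le k}\|A^Tx_i-f_j\|^2,
$$
respectively, over centers $f_j\in\R^q$ and $p\times q$ matrices $A$ with orthonormal columns.

Terada (2014, 2015), following Pollard (1981), proved that both estimators converge almost surely to the set of population global minimizers. These theorems do not say where the population minimizers are. The reason for using FKM clustering is the hope that they lie in the subspace that carries the clusters, a property that we call Fisher consistency. Terada (2015) illustrates it with two informative variables and ten independent noise variables. Timmerman et al.\ (2010) compare the subspace recovery of the two methods, and Di Nuzzo and Farn\`e (2026) give recent robust variants.

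The hope is not justified in general. We give a mixture of two normal distributions, arbitrarily far apart, for which FKM and RKM clustering select a direction that is almost pure noise. We also give two balanced and arbitrarily tight clusters whose optimal subspace is tilted by \emph{every} independent noise variable of the same variance.

In this paper, we show that one change restores Fisher consistency. We sphere the data and minimize
\begin{equation}\label{eq:crit}
e^{2\beta H}\times(\text{FKM loss}),
\end{equation}
where $H$ is the entropy of the cluster proportions. The results are as follows.
\begin{itemize}
\item For $\beta\ge1$, every population local minimizer ignores Gaussian noise exactly (Theorem~\ref{thm:1}). This holds for all $k$ and $q$. No model, separation or smoothness is assumed for the informative variables.
\item The same is true of every local maximizer of the Gaussian classification likelihood and of the Gaussian mixture likelihood, with equal or unequal unknown covariance matrices (Theorem~\ref{thm:2}).
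\item The exponent $\beta=1$ cannot be lowered (Theorem~\ref{thm:3}).
\item For $\beta>1$ and tight clusters, global minimizers also ignore non-Gaussian noise exactly (Theorem~\ref{thm:4} and Corollary~\ref{col:2}).
\item The estimator is strongly consistent for the true subspace, and the number of Gaussian noise variables may grow as $o(n)$ (Theorem~\ref{thm:5}).
\end{itemize}

The entropy penalty itself is classical. It occurs in the classification likelihood (Symons (1981); Celeux and Govaert (1992)), in entropy-constrained quantization (Chou et al.\ (1989)) and in cross-entropy clustering (Tabor and Spurek (2014)). Classification likelihood estimators are known to be asymptotically biased (Bryant and Williamson (1978); Bryant (1991)). Theorem~\ref{thm:2} shows that the bias never leaves the discriminant subspace.

The closest earlier results that we know are of three kinds. First, Kurata (2008) and Matsuura and Kurata (2011) locate globally optimal $k$-means centers for location mixtures of spherical distributions, where the correct metric is known. Davis et al.\ (2021) bound the misclassification rate of $k$-means on sphered data under separation and concentration assumptions. Second, the subspace can be identified without clustering, by projection indices or scatter matrices (Huber (1985); Pe\~na and Prieto (2001); Tyler et al.\ (2009)). Third, the mixture likelihood can have bad local maxima (Jin et al.\ (2016)), but Chen et al.\ (2024) show that their centers lie in the span of the true means when the data are a Gaussian mixture with equal weights and known spherical covariance. Our results cover hard assignments, unknown covariance and arbitrary informative variables. Theorem~\ref{thm:4} is related to the theorem of Friedgut, Kalai and Naor (2002), extended to general independent variables by Jendrej et al.\ (2015) and Rubinstein and Safra (2015). There, a sum that is close to two values is \emph{close} to a function of one summand. Here there are $k$ values, and optimality makes the conclusion exact.

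The key step is to reveal a small independent part of one noise variable, an idea borrowed from stochastic localization (Eldan (2013)), and to let the parameters depend on the revealed value. If $\rho$ measures the correlation between this value and the clusters, the loss increases by a factor of at most $(1-\rho^2)^{-1}$, whereas $e^{2H}$ is multiplied by less than $1-\rho^2$. At $\beta=1$ the two effects can cancel to second order. The remaining gain is at least a power of $\rho$, and this is enough.

Section~\ref{sec:2} describes the method and Section~\ref{sec:3} fixes the notation. Section~\ref{sec:4} contains three lemmas. The theorems are stated in Section~\ref{sec:5} and proved in Section~\ref{sec:6}.

\section{Entropy-penalized factorial $K$-means clustering}\label{sec:2}

Let $\beta\ge0$. Besides $A$ and the centers $f_j$, the parameter $\theta$ contains a scale $v>0$ and positive weights $\alpha_j$ with sum one. For a distribution $Q$ on $\R^p$ with finite second moments, put
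\begin{equation}\label{eq:psi}
\Psi(\theta,Q):=\log v-1+\int\min_j\left\{\frac{\|A^Tx-f_j\|^2}{v}-2\beta\log\alpha_j\right\}Q(dx).
\end{equation}
Let $P_n$ be the empirical distribution of the sphered observations $\hat\Sigma^{-1/2}(X_i-\bar X)$, where $\bar X$ and $\hat\Sigma$ are the mean and covariance matrix of the empirical distribution. The method minimizes $\Psi(\cdot,P_n)$. By (\ref{eq:inf}) below, this is the same as minimizing (\ref{eq:crit}). The usual alternating algorithm needs only a new assignment rule.
\begin{description}
\item[Step 0.] Sphere the data and choose an initial $\theta$.
\item[Step 1.] Assign each object $x$ to an index $j$ minimizing $\|A^Tx-f_j\|^2-2\beta v\log\alpha_j$. Delete empty clusters.
\item[Step 2.] Let the columns of $A$ be eigenvectors for the $q$ smallest eigenvalues of the within-cluster covariance matrix.
\item[Step 3.] Let $f_j$ be the projected cluster means, $\alpha_j$ the cluster proportions and $v$ the mean squared projected residual.
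\item[Step 4.] Return to Step 1 if $\Psi$ has decreased.
\end{description}
An iteration never increases $\Psi$, but the algorithm need not reach a global minimum. This is why we study local minimizers.

For $\beta=0$ the method is FKM clustering of the sphered data. It is then also RKM clustering, because on sphered data the two losses differ by the constant $p-q$.

For $\beta=1$ the criterion is closely related to two likelihoods. Let $\xi=(\alpha_j,\mu_j,\Sigma_j)_{j\le k}$, with positive weights and positive definite $\Sigma_j$, and let $\varphi(x;\mu,\Sigma)$ be the normal density. Put
\begin{equation}\label{eq:lik}
\mathcal C(\xi):=\E\log\bigoplus_{j=1}^k\alpha_j\varphi(X;\mu_j,\Sigma_j).
\end{equation}
This is the population classification likelihood if $\bigoplus$ is the maximum, and the population mixture likelihood if $\bigoplus$ is the sum. The matrices $\Sigma_j$ may be free or constrained to be equal.

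\section{Preliminaries}\label{sec:3}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal O(p\times q)$ for the matrices with orthonormal columns. The density of $N(0,\tau)$ is $\varphi_\tau$, and $\varphi=\varphi_1$. Entropy and Kullback--Leibler divergence are denoted by $H$ and $\KL$. Convergence in the Wasserstein distance $W_2$ is equivalent to weak convergence together with uniform integrability of $\|x\|^2$. A distribution is \emph{standardized} if it has mean zero and identity covariance.

A parameter $\theta=(A,v,(f_j,\alpha_j)_j)$ may have any number of clusters from $1$ to $k$. A \emph{global minimizer} minimizes $\Psi(\cdot,Q)$ over all parameters. A \emph{$\delta$-local minimizer} minimizes it over the parameters that have the same number of clusters and lie within Euclidean distance $\delta$. A \emph{local minimizer} is a $\delta$-local minimizer for some $\delta>0$.

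Let $X\sim Q$. A \emph{label} is a random variable $Z$ with at most $k$ values, defined jointly with $X$. Let $\Psi(\theta;Z)$ be (\ref{eq:psi}) with the minimum replaced by the term $j=Z$. Then $\Psi(\theta,Q)\le\Psi(\theta;Z)$. Equality holds for the \emph{induced label}, which is the smallest minimizing index. Put
$$
\ell(A,Z):=\E\|A^TX-\E[A^TX\mid Z]\|^2 .
$$
We say that $\theta$ is \emph{fitted} to $Z$ if
$$
\alpha_j=\Pr(Z=j),\qquad f_j=\E[A^TX\mid Z=j],\qquad v=\ell(A,Z).
$$
For given $A$ and $Z$ with $\ell(A,Z)>0$, these values minimize $\Psi(\theta;Z)$, once empty clusters are deleted. The minimum is $\log\ell(A,Z)+2\beta H(Z)$. Hence
\begin{equation}\label{eq:inf}
\inf_\theta e^{\Psi(\theta,Q)}=\inf_{A,Z}e^{2\beta H(Z)}\ell(A,Z).
\end{equation}
The optimal FKM loss is $m_k(Q):=\inf_{A,Z}\ell(A,Z)$. It vanishes only if some $A^TX$ takes at most $k$ values. Since the distance to a finite set is $1$-Lipschitz, $\sqrt{m_k}$ is $1$-Lipschitz with respect to $W_2$.

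Our model for noise is
\begin{equation}\label{eq:model}
X=(S,N),\qquad S\in\R^d\text{ and }N\in\R^{p-d}\text{ independent}.
\end{equation}
We write $P$ and $P_S$ for the distributions of $X$ and $S$, and $\Pi$ for the orthogonal projection onto the coordinates of $N$. The observed vector may be any unknown invertible affine image of $X$. Indeed, such a map changes the sphered data only by an orthogonal matrix, which is absorbed into $A$. We therefore state the results in the coordinates (\ref{eq:model}). The observed noise variables may have any variances, may be correlated, and may depend linearly on $S$.

For a standardized random vector $N$, let
$$
\kappa(N):=\inf_{\|w\|=1}\ \inf_{F\subset\R,\ \#F\le k}\E\min_{f\in F}(w^TN-f)^2 .
$$
This is small only if some projection of $N$ has $k$ tight clusters of its own. It is positive whenever $N$ has a density. If all $w^TN$ have densities bounded by $M$, then $\kappa(N)\ge1/(12k^2M^2)$, because the distance to $F$ is at most $t$ with probability at most $2kMt$.

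\section{Stationarity, a divergence bound and the uniform SLLN}\label{sec:4}

\begin{lemma}\label{lem:1}
Let $\beta>0$ and let $Q$ be standardized. Let $\theta$ be a local minimizer of $\Psi(\cdot,Q)$, with induced label $Z$. Then $\theta$ is fitted to $Z$. With $e:=A^TX-f_Z$, $W:=\E[ee^T]$ and $B:=\E[f_Zf_Z^T]$, we have
$$
\E f_Z=0,\qquad W+B=I_q,\qquad \tr W=v,\qquad \E[Xe^T]=AW .
$$
\end{lemma}

\begin{proof}
The smooth function $\Psi(\cdot;Z)$ dominates $\Psi(\cdot,Q)$ and agrees with it at $\theta$. So it also has a local minimum at $\theta$. Differentiation in the weights shows that $\Pr(Z=j)/\alpha_j$ does not depend on $j$, and so equals one. Differentiation in $f_j$ and $v$ gives the other two conditions for a fitted parameter. In particular, $\E f_Z=0$ and $\E[f_Ze^T]=0$. It follows that $W+B=I_q$ and $A^T\E[Xe^T]=W$.

Every matrix $K$ with $A^TK=0$ is tangent to $\mathcal O(p\times q)$ at $A$. Differentiation along $K$ gives $\tr(K^T\E[Xe^T])=0$. Thus $\E[Xe^T]=AA^T\E[Xe^T]=AW$.
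\end{proof}

The next lemma says that Gaussian smoothing hides a non-Gaussian distribution only at a polynomial rate. Hermite expansions are used for a similar purpose by Wu and Verd\'u (2010).

\begin{lemma}\label{lem:2}
Let $U$ have moments of all orders, and suppose that $U$ is not standard normal. Let $g_\rho$ be the density of $\rho U+\sqrt{1-\rho^2}\,G$, where $G\sim N(0,1)$ is independent of $U$. Then there are $c>0$ and $m\ge1$ such that
$$
\KL(\varphi\,\|\,g_\rho)\ge c\rho^{2m}\qquad\text{for all }0<\rho<1 .
$$
\end{lemma}

\begin{proof}
The normal distribution is determined by its moments. Hence some Hermite polynomial $\He_m$ with $m\ge1$ has $\E\He_m(U)\ne0$. We have $\int\He_m\varphi=0$ and $\int\He_mg_\rho=\rho^m\E\He_m(U)$. By the Cauchy--Schwarz inequality,
$$
\rho^{2m}\{\E\He_m(U)\}^2\le2\int\He_m^2\,(g_\rho+\varphi)\cdot\int(\sqrt{g_\rho}-\sqrt\varphi)^2 .
$$
The first integral is bounded in $\rho$. The second is at most $\KL(\varphi\,\|\,g_\rho)$.
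\end{proof}

For the next lemma, let $S_1,S_2,\dots$ be i.i.d.\ with a standardized distribution $P_S$ on $\R^d$. At sample size $n$ we observe
\begin{equation}\label{eq:array}
X_i=(S_i,N_i),\qquad N_1,\dots,N_n\text{ i.i.d. }N(0,I_{r_n}),\qquad r_n/n\to0,
\end{equation}
where the $N_i$ are independent of the $S_i$.

\begin{lemma}\label{lem:3}
Under (\ref{eq:array}), the following holds with probability one. Fix $q'\ge0$, choose any $O_n\in\mathcal O(r_n\times q')$ along any subsequence, and put $C_n:=\operatorname{diag}(I_d,O_n)$. Then the image of $P_n$ under $C_n^T$ converges in $W_2$ to $P_S\otimes N(0,I_{q'})$.
\end{lemma}

\begin{proof}
The standard bound for the singular values of a Gaussian matrix (Vershynin (2018), Theorem 4.6.1) and the Borel--Cantelli lemma give $\|n^{-1}\sum_iN_iN_i^T-I\|\to0$ a.s. Given the $S_i$, each column of $n^{-1}\sum_iN_i(1,S_i^T)$ has squared norm $\sigma_n^2\chi^2_{r_n}/n$, where $\sigma_n\to1$ a.s. So these columns also tend to zero a.s. Together with the strong law of large numbers (SLLN) for the $S_i$, this gives $\|\bar X\|\to0$ and $\|\hat\Sigma-I\|\to0$. Consequently,
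$$
\sup_{O_n}\frac1n\sum_i\bigl\|C_n^T\{\hat\Sigma^{-1/2}(X_i-\bar X)-X_i\}\bigr\|^2\to0 .
$$
It is therefore enough to treat the empirical distribution of $(S_i,O_n^TN_i)$, whose second moments converge.

Let $\psi$ be bounded and Lipschitz. For a fixed $O$, the probability that $n^{-1}\sum_i\psi(S_i,O^TN_i)$ differs from its mean by more than $\epsilon$ is exponentially small in $n$, by Hoeffding's inequality. The mean does not depend on $O$. The set $\mathcal O(r_n\times q')$ has an $\epsilon$-net in operator norm with at most $(3/\epsilon)^{q'r_n}=e^{o(n)}$ points. Almost surely, the average is Lipschitz in $O$ with a constant that is bounded in $n$. Hence the averages converge a.s., uniformly in $O$. A countable convergence-determining family of functions $\psi$ completes the proof.
\end{proof}

\section{Consistency theorems}\label{sec:5}

\subsection{Existence of population global minimizers}

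The parameter space is not compact, and clusters may vanish in a limit. The following proposition deals with both points.

\begin{prop}\label{prop:1}
Let $\beta\ge0$, let $Q_n\to P$ in $W_2$, and suppose that $m_k(P)>0$. Let $\theta_n$ be fitted to a label $Z_n$ under $Q_n$. Then every subsequence has a further subsequence with the following properties.
\begin{enumerate}
\item[(a)] The number of clusters is constant, and $A_n$, $v_n$ and all the weights converge, with $\lim v_n>0$.
\item[(b)] If $\lim\alpha_{n,j}>0$, then $f_{n,j}$ converges. Otherwise $\alpha_{n,j}\|f_{n,j}\|^2\to0$.
\item[(c)] The limit $\theta$, with the vanishing clusters deleted, satisfies $\Psi(\theta,P)\le\liminf\Psi(\theta_n;Z_n)$.
\end{enumerate}
In particular, $\Psi(\cdot,P)$ has a global minimizer.
\end{prop}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\subsection{Fisher consistency}

The theorems of this and the next subsection are proved in Section~\ref{sec:6}. We begin with the main result.

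\begin{theorem}\label{thm:1}
Let $\beta\ge1$. In (\ref{eq:model}), let $S$ have any standardized distribution and let $N$ be standard normal. Then every local minimizer of $\Psi(\cdot,P)$ satisfies
$$
\Pi Af_j=0\qquad\text{for all }j,
$$
and its induced label is a function of $S$ alone. If its loss $v$ is less than one, then $\Pi A=0$.
\end{theorem}

When $d=q$, the equation $\Pi A=0$ says that $A$ spans exactly the informative subspace. By (\ref{eq:inf}), every global minimizer has $v<1$ if $m_k(P)<k^{-2\beta}$. The penalty may merge weakly separated clusters, but it never replaces them by clusters made of noise.

\begin{theorem}\label{thm:2}
In (\ref{eq:model}), let $S$ have finite second moments and let $N$ be standard normal. Let $\xi$ be a local maximizer of the classification likelihood or of the mixture likelihood (\ref{eq:lik}), with free or with equal covariance matrices. Then every component has the form
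$$
\mu_j=(\nu_j,0),\qquad\Sigma_j=\operatorname{diag}(\Gamma_j,I_{p-d}).
$$
\end{theorem}

\begin{col}\label{col:1}
Let $X\sim\sum_ia_iN(\mu_i^*,\Sigma^*)$, with any number of components and any separation. At every local maximizer of (\ref{eq:lik}), the fitted classification rule depends on $x$ only through Fisher's discriminants $x^T(\Sigma^*)^{-1}(\mu_i^*-\mu_1^*)$.
\end{col}

\begin{proof}
Both likelihoods are affinely equivariant. After the map $x\mapsto(\Sigma^*)^{-1/2}(x-\mu_1^*)$, the coordinates orthogonal to the component means are standard normal and independent of the others. By Theorem~\ref{thm:2}, they cancel from the ratios of the fitted component densities.
\end{proof}

For example, with two true components and a common fitted covariance matrix, every fitted boundary is exactly parallel to the Bayes boundary.

The next theorem shows that $\beta\ge1$ is needed in Theorem~\ref{thm:1}. Its distributions have identity covariance. So for $\beta=0$ it applies to FKM and RKM clustering, with or without sphering.

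\begin{theorem}\label{thm:3}
Let $k=2$ and $d=q=1$, and let $p=2$.
\begin{enumerate}
\item[(a)] Let $0\le\beta<1$. Arbitrarily close in $W_2$ to the uniform distribution on $\{-1,1\}$, there is a symmetric standardized $P_S$ with the following property. For every standardized $N$, no global minimizer has an induced label that is a function of $S$. In particular, every global minimizer has $\Pi A\ne0$.
\item[(b)] Let $N\sim N(0,1)$, and let $P_S$ be the standardization of
$$
(1-\Delta^{-2})N(0,1)+\Delta^{-2}N(\Delta,1).
$$
For $\beta=0$, the global minimizers satisfy $\|\Pi A\|\to1$ as $\Delta\to\infty$. For each $\beta\ge1$, they satisfy $\Pi A=0$ for all large $\Delta$.
\end{enumerate}
\end{theorem}

We now drop normality. Non-Gaussian noise may have clusters of its own, so we first treat all the variables symmetrically.

\begin{theorem}\label{thm:4}
Let $\beta>1$ and $0<\alpha_0<1$. There are $\epsilon,s_0>0$, depending only on $\beta,\alpha_0,k$ and $q$, with the following property. Let $X=(X^{(1)},\dots,X^{(M)})$ be standardized, with independent blocks of any dimensions and distributions. Let $\theta$ be a global minimizer with $v\le\epsilon$ and all $\alpha_j\ge\alpha_0$. Let $A^{(i)}$ consist of the rows of $A$ that belong to block $i$. Then:
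\begin{enumerate}
\item[(a)] for each $i$, either $A^{(i)}=0$ or $\|A^{(i)}\|_F^2\ge s_0$;
\item[(b)] at most $\min\{k-1,\log_2(1/\alpha_0)\}$ of the matrices $A^{(i)}$ are nonzero;
\item[(c)] $A^{(i)}=0$ whenever $\kappa(X^{(i)})>v/s_0$.
\end{enumerate}
\end{theorem}

The conditions on $\theta$ hold automatically in the situation for which FKM clustering was designed, in which the objects lie close to $k$ centers within a $q$-dimensional subspace.

\begin{col}\label{col:2}
Let $\beta>1$ and $\kappa_0>0$, and let $\nu$ be a standardized distribution on $\R^q$ with exactly $k$ atoms. There is $\epsilon_1=\epsilon_1(\beta,\kappa_0,\nu)>0$ with the following property. If $X$ in (\ref{eq:model}) is standardized, $d=q$, $W_2(P_S,\nu)\le\epsilon_1$ and $\kappa(N)\ge\kappa_0$, then every global minimizer has $\Pi A=0$.
\end{col}

The constant $\epsilon_1$ depends neither on the dimension of the noise nor on its tails. By Theorem~\ref{thm:3}(a), the corollary is false for every $\beta<1$.

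\subsection{Strong consistency}

\begin{theorem}\label{thm:5}
\begin{enumerate}
\item[(a)] Let $\beta\ge1$ and $\delta>0$. Assume (\ref{eq:array}), with $d\ge q$ and $m_k(P_S)>0$. Then any $\delta$-local minimizers $\hat\theta_n$ of $\Psi(\cdot,P_n)$ satisfy
$$
\sum_j\hat\alpha_{n,j}\|\Pi\hat A_n\hat f_{n,j}\|^2\to0\quad\text{a.s.}
$$
If they are global minimizers and $m_k(P_S)<k^{-2\beta}$, then $\|\Pi\hat A_n\|_F\to0$ a.s.
\item[(b)] Let $\beta\ge0$, and sample i.i.d.\ from a fixed standardized $P$ with $m_k(P)>0$. If $\hat\theta_n$ are global minimizers, then a.s.\ every limit point of $\hat A_n$ is the matrix of a global minimizer of $\Psi(\cdot,P)$. In particular, $\Pi\hat A_n\to0$ a.s.\ if $P$ also satisfies the conditions of Corollary~\ref{col:2}.
\end{enumerate}
\end{theorem}

\section{Proof of the theorems}\label{sec:6}

\subsection{Gaussian noise}

Let $w$ be the unit vector of one coordinate of the Gaussian vector $N$, and put $N_0:=w^TX$. Take $N'\sim N(0,1)$ independent of $X$. For $0<t<1$, define
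$$
Y:=\sqrt t\,N_0+\sqrt{1-t}\,N',\qquad N_1:=\sqrt{1-t}\,N_0-\sqrt t\,N',\qquad X':=X+(N_1-N_0)w .
$$
The map $(X,N')\mapsto(X',Y)$ is orthogonal. The vector $X'$ has distribution $P$ and is independent of $Y\sim N(0,1)$. Moreover, $N_0=\sqrt{1-t}\,N_1+\sqrt t\,Y$. We regard $Y$ as the revealed part of the noise. For each $\delta>0$,
\begin{equation}\label{eq:tail}
\Pr(\sqrt t\,|Y|>\delta)\le2e^{-\delta^2/(2t)} .
\end{equation}

\begin{lemma}\label{lem:4}
In the setting of Theorem~\ref{thm:1}, let $\theta$ be a local minimizer with induced label $Z$. Suppose that $a^2:=\sum_j\alpha_j(w^TAf_j)^2>0$. Put $U:=w^TAf_Z/a$ and $\rho:=a\sqrt t$, and let $g_\rho$ be as in Lemma~\ref{lem:2}. There are parameters $\theta_{t,y}$, with scale $v/(1-\rho^2)$, such that $\theta_{t,y}\to\theta$ as $(t,\sqrt t\,y)\to(0,0)$ and
\begin{equation}\label{eq:key}
\E\,\Psi(\theta_{t,Y},P)\le\Psi(\theta,P)+(\beta-1)\log(1-\rho^2)-2\beta\,\KL(\varphi\,\|\,g_\rho).
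\end{equation}
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{lem:1}. Put
$$
u:=\sqrt t\,A^Tw,\qquad A_t:=A-(1-\sqrt{1-t})ww^TA .
$$
Then
$$
A^TX=A_t^TX'+uY,\qquad R:=A_t^TA_t=I_q-uu^T .
$$
The matrix $R$ is positive definite, since $\|u\|^2\le t$. Lemma~\ref{lem:1} gives $\E[Ye]=Wu$. Since $\E[YA^TX]=u$, it also gives $\E[Yf_Z]=Bu$. Note that $u^Tf_Z=\rho U$ and $u^TBu=\rho^2$. Thus $D:=Y-u^Tf_Z$ satisfies
$$
\E D^2=1-\rho^2,\qquad\E[De]=Wu .
$$
Let $b:=Wu/(1-\rho^2)$, and define $\theta_{t,y}$ by
\begin{gather*}
A':=A_tR^{-1/2},\qquad v':=\frac v{1-\rho^2},\qquad
f_j(y):=R^{-1/2}\{f_j-uy+b(y-u^Tf_j)\},\\
\alpha_j(y):=\frac{\alpha_j\,\varphi_{1-\rho^2}(y-u^Tf_j)}{g_\rho(y)}
\ \propto\ \alpha_j\exp\left\{\frac{y\,u^Tf_j-(u^Tf_j)^2/2}{1-\rho^2}\right\}.
\end{gather*}
These are continuous functions of $(t,\sqrt t\,y)$, and they reduce to $\theta$ at $(0,0)$.

The vector $X'$ has distribution $P$ and is independent of $Y$. Bounding the minimum in (\ref{eq:psi}) by the term $j=Z$, we obtain
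\begin{equation}\label{eq:bound}
\E\,\Psi(\theta_{t,Y},P)\le\log v'-1+\frac{\E\|A'^TX'-f_Z(Y)\|^2}{v'}-2\beta\,\E\log\alpha_Z(Y).
\end{equation}

We first bound the loss. The residual is $A'^TX'-f_Z(Y)=R^{-1/2}(e-bD)$, and
$$
\E[(e-bD)(e-bD)^T]=W-\frac{Wuu^TW}{1-\rho^2}.
$$
Write $\omega:=u^TWu$. Then $\|u\|^2=\rho^2+\omega$ and $R^{-1}=I_q+uu^T/(1-\rho^2-\omega)$. Hence
\begin{align*}
\E\|A'^TX'-f_Z(Y)\|^2
&=v-\frac{u^TW^2u}{1-\rho^2}+\frac{\omega-\omega^2/(1-\rho^2)}{1-\rho^2-\omega}\\
&=v+\frac{u^T(W-W^2)u}{1-\rho^2}\ \le\ v+\frac{v\rho^2}{1-\rho^2}=v'.
\end{align*}
The inequality holds because $W$ commutes with $B=I_q-W$, so that $W-W^2=WB\preceq(\tr W)B$.

Next we compute the penalty. Since $\E D^2=1-\rho^2$,
\begin{align*}
\E\log\alpha_Z(Y)&=-H(Z)+\E\log\varphi_{1-\rho^2}(D)-\E\log g_\rho(Y)\\
&=-H(Z)-\tfrac12\log(1-\rho^2)+\KL(\varphi\,\|\,g_\rho).
\end{align*}
Substituting both results into (\ref{eq:bound}) and using $\Psi(\theta,P)=\log v+2\beta H(Z)$ gives (\ref{eq:key}).
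\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Suppose that $a>0$ for some noise coordinate $w$. The variable $U$ takes finitely many values, so it is not normal. By Lemmas~\ref{lem:2} and~\ref{lem:4}, and since $\beta\ge1$, there are $c>0$ and $m\ge1$ such that
$$
\E\,\Psi(\theta_{t,Y},P)\le\Psi(\theta,P)-ct^m\qquad(0<t<1).
$$
By local minimality, there is $\delta>0$ such that $\Psi(\theta_{t,y},P)\ge\Psi(\theta,P)$ whenever $t\le\delta$ and $\sqrt t\,|y|\le\delta$. For all $y$ we have $\Psi(\theta_{t,y},P)\ge\log v-1$, because the integrand in (\ref{eq:psi}) is nonnegative and $v'\ge v$. Thus (\ref{eq:tail}) gives a constant $C$ such that
$$
\E\,\Psi(\theta_{t,Y},P)\ge\Psi(\theta,P)-Ce^{-\delta^2/(2t)}\qquad(t\le\delta).
$$
The two bounds are incompatible for small $t$. Hence $\Pi Af_j=0$ for all $j$.

The induced label depends on $x$ only through the numbers $x^TAf_j$, so it is a function of $S$. If $v<1$, then $B=I_q-W$ is positive definite. The centers then span $\R^q$, and $\Pi A=0$.
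\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
It is enough to treat one noise coordinate $N_0$ at a time, including the others in $S$.

We first show that $N_0$ has the right marginal distribution in each fitted component. Let $m_j$ and $\tau_j$ be its mean and variance in component $j$. Consider the weighted normal densities $\alpha_j\varphi(x;\mu_j,\Sigma_j)\varphi(n')$ on $\R^{p+1}$. Pass to the coordinates $(x',y)$ and condition each component on $y$. This gives
$$
\alpha_j\varphi(x;\mu_j,\Sigma_j)\varphi(n')=g(y)\,\alpha_j(y)\,\varphi(x';\mu_j(y),\Sigma_j'),
$$
where
$$
g(y):=\sum_j\alpha_j\varphi_{1+t(\tau_j-1)}(y-\sqrt t\,m_j),\qquad
\alpha_j(y):=\frac{\alpha_j\varphi_{1+t(\tau_j-1)}(y-\sqrt t\,m_j)}{g(y)} .
$$
Let $\xi_{t,y}:=(\alpha_j(y),\mu_j(y),\Sigma_j')_j$. The matrices $\Sigma_j'$ do not depend on $y$, and they are equal if the $\Sigma_j$ are equal. In each component the covariance of $x'$ and $y$ is $O(\sqrt t)$. Also,
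$$
\log\{\varphi_{1+t(\tau_j-1)}(y-\sqrt t\,m_j)/\varphi(y)\}=O(t+\sqrt t\,|y|+ty^2).
$$
Hence $\xi_{t,y}\to\xi$ as $(t,\sqrt t\,y)\to(0,0)$.

The maximum and the sum are both positively homogeneous. Taking logarithms and expectations, we get the identity
$$
\E\,\mathcal C(\xi_{t,Y})=\mathcal C(\xi)+\KL(\varphi\,\|\,g).
$$
For small $t$ the component densities are uniformly bounded, so $\mathcal C(\xi_{t,y})$ is bounded above uniformly in $y$. Local maximality and (\ref{eq:tail}) now give $\KL(\varphi\,\|\,g)\le Ce^{-\delta^2/(2t)}$ for small $t$. But $g$ is the density $g_\rho$ of Lemma~\ref{lem:2}, with $\rho=\sqrt t$ and $U\sim\sum_j\alpha_jN(m_j,\tau_j)$. So $U$ is standard normal. Finite normal mixtures are identifiable (Teicher (1963)), and therefore $m_j=0$ and $\tau_j=1$ for every $j$.

Component $j$ can now be written as $\varphi(z)\varphi(s;\nu_j+b_jz,\Gamma_j)$, where $z$ is the value of $N_0$. It remains to show that $b_j=0$. Put
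$$
h(z):=\E\log\bigoplus_j\alpha_j\varphi(S;\nu_j+b_jz,\Gamma_j),\qquad
\bar h(y,\tau):=\E\,h(y+\sqrt\tau\,N_0).
$$
The function $h$ is continuous and grows at most quadratically. If we replace $(\nu_j,b_j)$ by $(\nu_j+yb_j,\sqrt\tau\,b_j)$, the likelihood becomes $\bar h(y,\tau)+\E\log\varphi(N_0)$, and equal covariance matrices remain equal. So $\bar h$ has a local maximum at $(0,1)$. It solves the heat equation $\partial_\tau\bar h=\frac12\partial_y^2\bar h$. By the strong maximum principle (Evans (2010), Section 2.3), $\bar h(\cdot,1)$ is constant near zero. Its derivatives at zero are $\E[h(N_0)\He_m(N_0)]$, and they vanish for all $m\ge1$. Hence $h$ is constant.

Let $J:=\{j:b_j=0\}$. As $z\to\infty$, the terms with $j\notin J$ tend to zero pointwise, and all the terms are bounded. If $J$ were empty, Fatou's lemma would give $h(z)\to-\infty$. So $J\ne\emptyset$, and by dominated convergence the constant value of $h$ is $\E\log\bigoplus_{j\in J}\alpha_j\varphi(S;\nu_j,\Gamma_j)$. Thus $\mathcal C(\xi)$ is unchanged when the terms outside $J$ are omitted. If there were such terms, we could multiply the weights in $J$ by $1+\epsilon$ and reduce the other weights. This would raise $\mathcal C$ by at least $\log(1+\epsilon)$, contrary to local maximality. Hence all $b_j$ vanish.
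\end{proof}

\subsection{Failure for $\beta<1$}

We code a two-valued label as $Z\in\{-1,1\}$, with mean $m\in(-1,1)$. For standardized $X$ and $q=1$,
\begin{equation}\label{eq:two}
\ell(A,Z)=1-\frac{(A^T\E[XZ])^2}{1-m^2}.
\end{equation}
The best $A$ is therefore proportional to $\E[XZ]$.

\begin{proof}[Proof of Theorem~\ref{thm:3}]
(a) Let $K(m):=\log2-H(Z)$. This function is even and convex, with $K(m)=m^2/2+O(m^4)$ and $K\le\log2$. Fix $0<\lambda<1/8$ and put
$$
I(m):=\bigl\{(1-m^2)(1-\lambda e^{2\beta K(m)})\bigr\}^{1/2}.
$$
As the geometric mean of two nonnegative concave functions, $I$ is concave on $[-1,1]$. For $0\le h<1$, let $L$ equal $I$ on $[-h,h]$ and be linear from $(\pm h,I(h))$ to $(\pm1,0)$. Then $L$ is even and concave, $L\le I$, and
$$
\frac12\int_{-1}^1L'^2=\int_0^hI'^2+\frac{I(h)^2}{1-h}.
$$
The right side is continuous in $h$ and equals $1-\lambda$ at $h=0$. Its last term tends to $2(1-4^\beta\lambda)>1$ as $h\to1$. Choose $h\in(0,1)$ for which it equals one.

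Let $V$ be uniform on $[-1,1]$ and independent of $N$, and put $S:=L'(V)$. Then $S$ is symmetric and standardized. It is a nonincreasing function of $V$. So every label with mean $m$ satisfies $|\E[SZ]|\le L(m)$, and $\E[SZ]=L(m)$ for $Z=\operatorname{sign}(m-V)$. The case $m=0$ gives
$$
\E(S+\operatorname{sign}V)^2=2-2\sqrt{1-\lambda}\le2\lambda .
$$
Thus $P_S$ is as close as we wish to the uniform distribution on $\{-1,1\}$.

If a two-valued $Z$ is a function of $S$, then $\E[NZ]=0$, and (\ref{eq:two}) gives
$$
e^{2\beta H(Z)}\ell(A,Z)\ge4^\beta e^{-2\beta K(m)}\left\{1-\frac{I(m)^2}{1-m^2}\right\}=4^\beta\lambda .
$$
A constant label has the larger value one.

We now use the noise to do better. By truncation, there is a bounded function $\psi(N)$, with mean zero and variance one, such that $\gamma:=\E[N\psi(N)]$ satisfies $\gamma^2>1-(1-\beta)\lambda$. For small $\eta>0$, let $Z:=\operatorname{sign}(\eta\psi(N)-V)$. Then
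$$
\E Z=0,\qquad\E[NZ]=\eta\gamma,\qquad\E[SZ]=\E\,I(\eta\psi(N)).
$$
Since $I(m)^2=1-\lambda-\{1-(1-\beta)\lambda\}m^2+O(m^4)$, we obtain
$$
\|\E[XZ]\|^2=1-\lambda+\eta^2\{\gamma^2-1+(1-\beta)\lambda\}+O(\eta^4)>1-\lambda
$$
for small $\eta$. With the best $A$, this label has a value smaller than $4^\beta\lambda$. The claim follows from (\ref{eq:inf}).

(b) Put $\epsilon:=\Delta^{-2}$. We may write $S=\{G+\Delta(J-\epsilon)\}/\sqrt{2-\epsilon}$, where $G\sim N(0,1)$ and $J$ is Bernoulli$(\epsilon)$, independently. Let $r_S,r_N,r_G,r_J$ be the correlations of a two-valued label with these variables, and let $a\le1/2$ be the mass of its smaller cluster. With $z_a$ the normal $a$-quantile,
$$
r_S=\frac{r_G+\sqrt{1-\epsilon}\,r_J}{\sqrt{2-\epsilon}},\qquad
r_J^2\le\frac{\epsilon}{a(1-a)},\qquad
r_G^2+r_N^2\le\frac{\varphi(z_a)^2}{a(1-a)}\le\frac2\pi .
$$
The last bound is the classical two-means value of the normal distribution.

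For $\beta=0$, an optimal label maximizes $r_S^2+r_N^2$, and $A$ is proportional to $(r_S,r_N)$. The label $\operatorname{sign}N$ shows that the maximum is at least $2/\pi$. If $a\to0$ along a sequence $\Delta\to\infty$, then $r_G,r_N\to0$ and $r_S^2+r_N^2\le1/2+o(1)$, which is impossible. So $a$ stays away from zero, $r_J\to0$, and
$$
2/\pi\le r_S^2+r_N^2\le2/\pi-r_G^2/2+o(1).
$$
Hence $r_G\to0$ and $r_S\to0$, which gives $\|\Pi A\|\to1$.

For $\beta\ge1$, the label $J$ and the axis of $S$ give the value $e^{2\beta H(J)}/(2-\epsilon)$, which tends to $1/2$. So global minimizers have $v<1$ for large $\Delta$, and Theorem~\ref{thm:1} applies.
\end{proof}

\subsection{General independent noise}

\begin{proof}[Proof of Theorem~\ref{thm:4}]
Let $T:=A^TX$, and write the induced label as $Z=z(T)$. By Lemma~\ref{lem:1}, $\theta$ is fitted to $Z$ and $B\preceq I_q$. In particular, $\|f_j\|\le\alpha_0^{-1/2}$. Fix a block $i$ and put
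$$
Y:=A^{(i)T}X^{(i)},\qquad T_0:=T-Y,\qquad s:=\E\|Y\|^2=\|A^{(i)}\|_F^2 .
$$
The vectors $Y$ and $T_0$ are independent and centered.

(a) We show that $0<s<s_0$ and $v\le s_0$ are incompatible if $s_0<1$ is small enough. For $y\in\R^q$, define
\begin{gather*}
Z_y:=z(T_0+y),\qquad g_j(y):=\Pr(Z_y=j),\qquad D(y):=\E\|T_0+y-f_{Z_y}\|^2,\\
\bar e(y):=\E[T_0+y-f_{Z_y}]=y-\sum_jg_j(y)f_j,\qquad
\Lambda(y):=\sum_j\{g_j(y)-\alpha_j\}\log\alpha_j,
\end{gather*}
and
$$
G(y):=D(y)-(1-s)v\{1+2\beta\Lambda(y)\}.
$$
By independence, $\E D(Y)=v$ and $\E\Lambda(Y)=0$. Thus $\E G(Y)=sv=v\E\|Y\|^2$. Since $s>0$, we reach a contradiction if we prove that
\begin{equation}\label{eq:point}
G(y)\ge v\|y\|^2\quad\text{for all }y,\text{ with strict inequality for }y\ne0 .
\end{equation}
Define $\eta>0$ by $\beta(2-e^{\eta/\sqrt{\alpha_0}})=(1+\beta)/2$.

First let $\|y\|\le\eta$. The covariance matrix $R$ of $T_0$ satisfies $R\succeq(1-s)I_q$, and $R^{-1/2}T_0=A'^TX$ for some $A'\in\mathcal O(p\times q)$. The centers $R^{-1/2}\{f_j-y+\bar e(y)\}$ show that
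$$
\ell(A',Z_y)\le\frac{D(y)-\|\bar e(y)\|^2}{1-s}.
$$
We have $H(Z)-H(Z_y)=\KL(g(y)\,\|\,\alpha)+\Lambda(y)$. So global optimality and (\ref{eq:inf}) give
$$
\ell(A',Z_y)\ge ve^{2\beta\{H(Z)-H(Z_y)\}}\ge v\{1+2\beta\,\KL(g(y)\,\|\,\alpha)+2\beta\Lambda(y)\}.
$$
With $\beta':=\beta(1-s)$, these two inequalities yield
$$
G(y)\ge\|\bar e(y)\|^2+2\beta'v\,\KL(g(y)\,\|\,\alpha).
$$
The variational formula for relative entropy and the bound $e^x\le1+x+\frac12x^2e^{|x|}$ give
$$
\KL(g(y)\,\|\,\alpha)\ge\sum_jg_j(y)\,y^Tf_j-\log\E e^{y^Tf_Z}
\ge y^T\{y-\bar e(y)\}-\tfrac12\|y\|^2e^{\eta/\sqrt{\alpha_0}} .
$$
Here we used $\E f_Z=0$ and $B\preceq I_q$. Completing the square in $\bar e(y)$, we find
$$
G(y)\ge v\|y\|^2\left\{(1-s)\frac{1+\beta}2-\beta^2v\right\}.
$$
Since $\beta>1$, the last factor exceeds one if $s_0$ is small.

Now let $\|y\|>\eta$. Choose $j$ to maximize $y^Tf_j$. Then $\|f_j+y-f_l\|\ge\|y\|$ for every $l$. So on the event $\{Z=j\}$,
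$$
\|T_0+y-f_{Z_y}\|\ge\|y\|-\|T_0-f_Z\| .
$$
This event has probability at least $\alpha_0$, and $(\E\|T_0-f_Z\|^2)^{1/2}\le\sqrt v+\sqrt s$. Hence, if $s_0$ is small,
$$
\sqrt{D(y)}\ge\sqrt{\alpha_0}\,\|y\|-\sqrt v-\sqrt s\ge\tfrac12\sqrt{\alpha_0}\,\|y\| .
$$
Also $\Lambda(y)\le H(Z)\le\log k$. After decreasing $s_0$ once more,
$$
G(y)\ge\tfrac14\alpha_0\|y\|^2-v(1+2\beta\log k)>v\|y\|^2 .
$$
This proves (\ref{eq:point}), and (a) holds for every $\epsilon\le s_0$.

(b) Let $r$ be the smallest integer larger than $\min\{k-1,\log_2(1/\alpha_0)\}$. If (b) fails for every $\epsilon$, there is a sequence of examples with $v\to0$ and with at least $r$ nonzero blocks. By (a), and after merging blocks, we can write $T=Y_1+\dots+Y_r$ with independent centered terms and $\E\|Y_l\|^2\ge s_0$.

The centers are bounded. So along a subsequence the distribution of $f_Z$, and hence that of $T$, converges in $W_2$. The limit has at most $k$ atoms, each of mass at least $\alpha_0$. Since $\|Y_l\|^2\le\E[\|T\|^2\mid Y_l]$, the variables $\|Y_l\|^2$ are uniformly integrable. Passing to a further subsequence, we see that the limit of $T$ is a sum of $r$ independent nondegenerate random vectors. Each of them has finite support.

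Apply a linear functional that is injective on all these finite supports. A sum of $r$ independent nondegenerate real variables takes at least $r+1$ values, so $r\le k-1$. For each summand, the probabilities of its largest and smallest values have product at most $1/4$. For the sum, this product is therefore at most $4^{-r}$, so $\alpha_0^2\le4^{-r}$. These two bounds contradict the choice of $r$.

(c) Given $T_0$, each coordinate of $f_Z-T_0$ takes at most $k$ values, while $Y$ keeps its distribution. Each coordinate of $Y$ is a linear function of $X^{(i)}$. Summing over the coordinates gives
\begin{equation}\label{eq:kappa}
v=\E\|Y-(f_Z-T_0)\|^2\ge\kappa(X^{(i)})\,s .
\end{equation}
If $\kappa(X^{(i)})>v/s_0$, then $s<s_0$, and (a) gives $s=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{col:2}]
Let $\theta$ be a global minimizer, and split $A$ into the blocks $A_S$ and $A_N$. An optimal coupling of $P_S$ and $\nu$ provides a label with loss at most $\epsilon_1^2$. So $v\le k^{2\beta}\epsilon_1^2$ by (\ref{eq:inf}). The inequality (\ref{eq:kappa}) uses no condition on $v$ or on the weights, and it gives $s:=\|A_N\|_F^2\le v/\kappa_0$.

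Since $A_S^TA_S=I_q-A_N^TA_N$, the polar decomposition gives an orthogonal matrix within Frobenius distance $s$ of $A_S$. The distribution of $f_Z$ is therefore within $W_2$-distance $\sqrt v+\sqrt s+s+\epsilon_1$ of an orthogonal image of $\nu$.

Let $2\alpha_0$ be the smallest mass of $\nu$. Take disjoint balls of a fixed radius around the $k$ atoms of this image. For small $\epsilon_1$, each ball contains $f_Z$ with probability at least $\alpha_0$. There are at most $k$ centers, so each ball contains exactly one, and all $\alpha_j\ge\alpha_0$. For small $\epsilon_1$ we also have $v\le\epsilon$ and $v<\kappa_0s_0$. Theorem~\ref{thm:4}(c) gives $A_N=0$.
\end{proof}

\subsection{Strong consistency}

\begin{proof}[Proof of Theorem~\ref{thm:5}]
(a) We work on the event of Lemma~\ref{lem:3}. It is enough to show that every subsequence has a further subsequence along which the sum tends to zero. So we may assume that $q':=\min\{q,r_n\}$ is constant.

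Choose $O_n\in\mathcal O(r_n\times q')$ whose range contains the columns of the noise block of $\hat A_n$. Then $\hat A_n=C_nA_n$ with $A_n\in\mathcal O((d+q')\times q)$. Let $Q_n$ be the image of $P_n$ under $C_n^T$, and let $\theta_n$ be $\hat\theta_n$ with $\hat A_n$ replaced by $A_n$. The map $A\mapsto C_nA$ is an isometry, so $\theta_n$ is a $\delta$-local minimizer of $\Psi(\cdot,Q_n)$. By Lemma~\ref{lem:1}, it is fitted to its induced label.

By Lemma~\ref{lem:3}, $Q_n\to P^*:=P_S\otimes N(0,I_{q'})$ in $W_2$. A projection of $P^*$ with finite support cannot involve the normal coordinates, so $m_k(P^*)>0$. Pass to a subsequence as in Proposition~\ref{prop:1}, with limit $\theta$. Let $\epsilon_n\to0$ be the total weight of the vanishing clusters.

Let $\theta'$ have the same number of clusters as $\theta$ and lie within distance $\delta/2$ of it. Form $\theta_n'$ by multiplying the weights of $\theta'$ by $1-\epsilon_n$ and adjoining the vanishing clusters of $\theta_n$ unchanged. For large $n$, the parameter $\theta_n'$ is within distance $\delta$ of $\theta_n$. Hence
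$$
\Psi(\theta_n,Q_n)\le\Psi(\theta_n',Q_n)\le\Psi(\theta',Q_n)-2\beta\log(1-\epsilon_n)\to\Psi(\theta',P^*).
$$
By Proposition~\ref{prop:1}(c), $\theta$ is a local minimizer of $\Psi(\cdot,P^*)$. Theorem~\ref{thm:1} shows that the terms of the surviving clusters tend to zero. The other terms tend to zero by Proposition~\ref{prop:1}(b).

For global minimizers, (\ref{eq:inf}) and Lemma~\ref{lem:3} with $q'=0$ give $\limsup\hat v_n\le k^{2\beta}m_k(P_S)<1$. By Lemma~\ref{lem:1}, $\sum_j\hat\alpha_{n,j}\hat f_{n,j}\hat f_{n,j}^T\succeq(1-\hat v_n)I_q$. Thus
$$
(1-\hat v_n)\|\Pi\hat A_n\|_F^2\le\sum_j\hat\alpha_{n,j}\|\Pi\hat A_n\hat f_{n,j}\|^2\to0 .
$$

(b) By the SLLN, $P_n\to P$ in $W_2$ a.s. Fitting a global minimizer to its induced label changes neither $\hat A_n$ nor the value of $\Psi$. Apply Proposition~\ref{prop:1} along any subsequence on which $\hat A_n$ converges. For every $\theta'$, the limit $\theta$ satisfies
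$$
\Psi(\theta,P)\le\liminf\Psi(\hat\theta_n,P_n)\le\lim\Psi(\theta',P_n)=\Psi(\theta',P).
$$
So $\theta$ is a global minimizer.
\end{proof}

\section{Conclusion}\label{sec:7}

We have shown that FKM and RKM clustering can converge to a wrong subspace even when the clusters are very well separated. Multiplying the loss of the sphered data by $e^{2\beta H}$ removes the influence of Gaussian noise, for all distributions of the informative variables and all $k$ and $q$, if and only if $\beta\ge1$. The conclusion then holds at every local optimum, as it does for the classification and mixture likelihoods. For $\beta>1$ and tight clusters, global optima also ignore all independent noise that is not tightly clustered itself.

Some questions remain. We do not know whether Corollary~\ref{col:2} holds at $\beta=1$. The theorems concern local minimizers, whereas the alternating algorithm may also stop at a saddle point or return a single cluster, and we make no claim about its running time. Rates of convergence for the estimated subspace are also left open.

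\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Bryant, P. (1991). Large-sample results for optimization-based clustering methods. \emph{J. Classification} 8, 31--44.
\item Bryant, P. and Williamson, J. A. (1978). Asymptotic behaviour of classification maximum likelihood estimates. \emph{Biometrika} 65, 273--281.
\item Celeux, G. and Govaert, G. (1992). A classification EM algorithm for clustering and two stochastic versions. \emph{Comput. Statist. Data Anal.} 14, 315--332.
\item Chen, Y., Song, D., Xi, X. and Zhang, Y. (2024). Local minima structures in Gaussian mixture models. \emph{IEEE Trans. Inform. Theory} 70.
\item Chou, P. A., Lookabaugh, T. and Gray, R. M. (1989). Entropy-constrained vector quantization. \emph{IEEE Trans. Acoust. Speech Signal Process.} 37, 31--42.
\item Davis, D., D\'iaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.
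\item De Soete, G. and Carroll, J. D. (1994). $K$-means clustering in a low-dimensional Euclidean space. In \emph{New Approaches in Classification and Data Analysis}, 212--219. Springer.
\item Di Nuzzo, C. and Farn\`e, M. (2026). Regularized trimmed factorial and reduced $K$-means for contaminated high-dimensional data: separating geometry, search and selection. arXiv:2611.15367.
\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23, 532--569.
\item Evans, L. C. (2010). \emph{Partial Differential Equations}, 2nd ed. American Mathematical Society.
\item Friedgut, E., Kalai, G. and Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Adv. Appl. Math.} 29, 427--437.
\item Huber, P. J. (1985). Projection pursuit. \emph{Ann. Statist.} 13, 435--475.
\item Jendrej, J., Oleszkiewicz, K. and Wojtaszczyk, J. O. (2015). On some extensions of the FKN theorem. \emph{Theory Comput.} 11, 445--469.
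\item Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J. and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. \emph{Adv. Neural Inf. Process. Syst.} 29.
\item Kurata, H. (2008). On principal points for location mixtures of spherically symmetric distributions. \emph{J. Statist. Plann. Inference} 138, 3405--3418.
\item Matsuura, S. and Kurata, H. (2011). Principal points of a multivariate mixture distribution. \emph{J. Multivariate Anal.} 102, 213--224.
\item Pe\~na, D. and Prieto, F. J. (2001). Cluster identification using projections. \emph{J. Amer. Statist. Assoc.} 96, 1433--1445.
\item Pollard, D. (1981). Strong consistency of $k$-means clustering. \emph{Ann. Statist.} 9, 135--140.
\item Rubinstein, A. and Safra, M. (2015). Boolean functions whose Fourier transform is concentrated on pairwise disjoint subsets of the input. arXiv:1512.09045.
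\item Symons, M. J. (1981). Clustering criteria and multivariate normal mixtures. \emph{Biometrics} 37, 35--43.
\item Tabor, J. and Spurek, P. (2014). Cross-entropy clustering. \emph{Pattern Recognition} 47, 3046--3059.
\item Teicher, H. (1963). Identifiability of finite mixtures. \emph{Ann. Math. Statist.} 34, 1265--1269.
\item Terada, Y. (2014). Strong consistency of reduced $K$-means clustering. \emph{Scand. J. Statist.} 41, 913--931.
\item Terada, Y. (2015). Strong consistency of factorial $K$-means clustering. \emph{Ann. Inst. Statist. Math.} 67, 335--357. arXiv:1301.0676.
\item Timmerman, M. E., Ceulemans, E., Kiers, H. A. L. and Vichi, M. (2010). Factorial and reduced $K$-means reconsidered. \emph{Comput. Statist. Data Anal.} 54, 1858--1871.
\item Tyler, D. E., Critchley, F., D\"umbgen, L. and Oja, H. (2009). Invariant co-ordinate selection. \emph{J. R. Statist. Soc. B} 71, 549--592.
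\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Vichi, M. and Kiers, H. A. L. (2001). Factorial $k$-means analysis for two-way data. \emph{Comput. Statist. Data Anal.} 37, 49--64.
\item Wu, Y. and Verd\'u, S. (2010). The impact of constellation cardinality on Gaussian channel capacity. \emph{Proc. 48th Allerton Conference}, 620--628.
\end{list}

\appendix
\section{Existence of global minimizers}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Let $X_n\sim Q_n$. The variables $\|X_n\|^2$ are uniformly integrable. Since $\theta_n$ is fitted to $Z_n$,
$$
m_k(Q_n)\le v_n\le\E\|X_n\|^2,\qquad
\alpha_{n,j}\|f_{n,j}\|^2\le\E[\|X_n\|^2;\,Z_n=j].
$$
Moreover, $m_k(Q_n)\to m_k(P)>0$. Statements (a) and (b) follow from compactness and uniform integrability.

Let $J$ be the set of clusters with positive limiting weight, and put
$$
\psi_n(x):=\min_{j\in J}\left\{\frac{\|A_n^Tx-f_{n,j}\|^2}{v_n}-2\beta\log\alpha_{n,j}\right\}.
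$$
Then $0\le\psi_n(x)\le C(1+\|x\|^2)$, and $\psi_n$ converges locally uniformly to the integrand $\psi$ of $\Psi(\theta,\cdot)$. Hence $\E\psi_n(X_n)\to\int\psi\,dP$. The integrand of $\Psi(\theta_n;Z_n)$ is nonnegative, and it is at least $\psi_n(X_n)$ when $Z_n\in J$. Since $\Pr(Z_n\notin J)\to0$, uniform integrability gives $\E[\psi_n(X_n);\,Z_n\notin J]\to0$. This proves (c).

Finally, take $Q_n=P$. Let $(A_n,Z_n)$ be a minimizing sequence in (\ref{eq:inf}), and let $\theta_n$ be the fitted parameters. By (c), the limit $\theta$ is a global minimizer.
\end{proof}

\end{document}
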